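\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,url}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[IRV and the Number of Districts]{A Reinforcement Paradox under Instant Runoff Voting Can Require Factorially Many Districts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A candidate who loses an election under instant runoff voting (IRV) can sometimes win every district of a suitable partition of the ballots. With three candidates, whenever this is possible it is possible with two districts. We ask how many districts may be needed with $m$ candidates, allowing arbitrary partitions. Districts with the same elimination order can be merged, so $(m-1)!$ always suffice. We show that this bound is correct up to an exponential factor: for each $m\ge3$ there is an election with complete ballots in which a losing candidate wins every district of some partition, but of no partition into fewer than $(m-1)!/(6\cdot 2^m)$ districts. For four candidates the worst case is exactly six districts. The lower bounds hold however ties are broken.
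\end{abstract}

\maketitle

\section{Introduction}

Instant runoff voting (IRV) can elect the same candidate in each of several districts and a different candidate when the districts are counted together \cite{FB83}. This outcome is known as a \emph{reinforcement paradox}, or multiple districts paradox. McCune and Wilson \cite{MW25} study it by starting from a single election and asking whether the ballots can be split into two sets which are both won by the same losing candidate. In this article we ask how many sets such a candidate may need. Let $\kappa(m)$ be the least number such that, in every $m$-candidate election, a candidate who can win all the districts of some partition can do so using at most $\kappa(m)$ districts. We prove that $\kappa(4)=6$ and that
\begin{equation}\label{main}
\frac{(m-1)!}{6\cdot 2^m}\le \kappa(m)\le (m-1)!
\end{equation}
for all $m\ge3$. In particular, $\log\kappa(m)=m\log m-O(m)$. The upper bound is immediate, and our contribution is the lower bounds. We do not determine $\kappa(m)$ exactly for any $m\ge5$.

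The question matters for how the paradox is defined and detected. Since $\kappa(3)=2$, the restriction to two sets in \cite{MW25} loses nothing for the three-candidate elections studied there. With more candidates it does lose something. For example, we construct a five-candidate election which exhibits the paradox, but not for any candidate using five or fewer districts.

Three lines of earlier work bear on our question. The first concerns the paradox itself. Young \cite{Y75} showed that consistency across electorates, together with a few mild axioms, characterizes the scoring rules. Courtin et al.\ \cite{CMMS10} and Plassmann and Tideman \cite{PT14} estimate how often merging two random electorates produces the paradox, and Brandt et al.\ \cite{BMS22} find instances with few voters and candidates. The closest work to ours is \cite{MW25}, which gives linear conditions for the paradox with three candidates and two districts. That article observes that districts with the same elimination order can be merged, and it suggests larger numbers of districts, and districts of similar size, as topics for future work. McCune and Voli\'c \cite{MV26} search Alaskan elections for geographic instances with two or three districts. We know of no earlier lower bound showing that the necessary number of districts grows with $m$.

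The second line is computational. Erd\'elyi et al.\ \cite{EHH14} study the complexity of controlling a two-stage election by partitioning its voters into a prescribed number of parts. Chevaleyre et al.\ \cite{CLMR09} ask how briefly the ballots of a district can be summarized for a later count. For IRV it is enough to record each candidate's vote total within each subset of the candidates, a list of $m2^{m-1}$ numbers. In view of Carath\'eodory's theorem, one might expect $\kappa(m)\le m2^{m-1}$. By (\ref{main}) this is false, and we explain why in Section \ref{consequences}.

The third line represents distributions over rankings as flows in the lattice of subsets. This idea is due to Fiorini \cite{F04} and is developed by Doignon and Saito \cite{DS22}. We use it to obtain a second lower bound, which is better than (\ref{main}) for small $m$.

Section \ref{prelims} contains the definitions and a four-candidate example. Section \ref{bounds} states and proves the bounds, and Section \ref{consequences} derives three consequences. Section \ref{discussion} discusses the scope of the results, and Section \ref{conclusion} lists open questions.

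\section{Preliminaries}\label{prelims}

A \emph{ballot} is a linear ranking of a nonempty set of candidates, and it is \emph{complete} if it ranks all of them. A \emph{profile} assigns a nonnegative real weight to each possible ballot. An \emph{election} is a nonzero profile with integer weights. In each round of IRV, every ballot counts for its highest-ranked remaining candidate, if it has one, and a candidate with the smallest total is eliminated. We continue until only one candidate remains. This gives the same winner as stopping at a majority, because a candidate who holds a majority of the continuing votes is never eliminated.

Fix a candidate $w$ and call the other $m-1$ candidates \emph{rivals}. An \emph{order} is a list $\sigma=(\sigma_1,\dots,\sigma_{m-1})$ of the rivals. The order is \emph{valid} for a profile if, for each $j$, no remaining candidate has a smaller total than $\sigma_j$ once $\sigma_1,\dots,\sigma_{j-1}$ have been removed. It is \emph{strict} if in each round every other remaining candidate has a larger total than $\sigma_j$. Thus a profile has a valid order exactly when $w$ wins under some way of breaking ties.

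For a fixed order the totals in each round are linear functions of the profile, which gives the following.

\begin{observation}\label{cone}
The profiles for which a given order is valid form a closed convex cone. If the order is valid for $P$ and strict for $Q$, then it is strict for $P+Q$.
\end{observation}

If a nonzero profile has a valid order, then some of its ballots rank $w$ first. Indeed, unless all of them do, some rival is eliminated with a positive total. When this first happens no ballot has yet been transferred, and $w$ has at least the same total.

\begin{definition}
A \textbf{fractional sweep} of a profile $P$ for $w$ is a decomposition $P=P_1+\dots+P_k$ into nonzero profiles, called \textbf{districts}, each of which has a valid order. It is a \textbf{sweep} if the districts have integer weights, and it is \textbf{tie-free} if each district has a strict order.
\end{definition}

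\begin{definition}
If an election has a sweep for $w$, the \textbf{sweep number} of $w$ is the least number of districts in such a sweep. We write $\kappa(m)$ for the largest sweep number of a candidate in an $m$-candidate election.
\end{definition}

A candidate with sweep number at least two loses the election however ties are broken, so each of that candidate's sweeps is a reinforcement paradox. Sweeps are for $w$ unless we say otherwise. When a ballot is written only as far as $w$, the other candidates follow in alphabetical order.

\begin{example}\label{four}
Consider four candidates $w,A,B,C$ and $486$ voters. Each of the $24$ complete rankings is cast by $11$, $10$, $20$ or $40$ voters, according as $w$ is ranked first, second, third or fourth. Then $w$ has $66$ first-place votes against $140$ for each rival, and is eliminated at once.

For each of the six orders $(x,y,z)$ of $A,B,C$, form the district in Table \ref{table:four}. These districts partition the ballots. In each of them $x$ and then $y$ are eliminated, and $w$ defeats $z$ by $41$ votes to $40$.

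No sweep has fewer districts. To see this, take any sweep and choose a valid order in each district. Give a ballot one point for each round in which it counts for $w$, and deduct one point for each round in which it counts for the candidate being eliminated. By validity, the total score in each district is nonnegative. A ballot with $w$ first scores $3$. A ballot with $d\ge1$ rivals above $w$ counts for $w$ in at most $3-d$ rounds and loses at least one point, so it scores at most $2-d$. The total score is therefore at most
\[6\,(3\cdot 11+1\cdot 10+0\cdot 20-1\cdot 40)=18.\]
The ballot $y\succ x\succ w\succ z$ attains its bound of $0$ only if $z$ is eliminated last and $x$ is eliminated before $y$. If no district used the order $(x,y,z)$, the $20$ copies of this ballot would bring the total down to at most $-2$. Hence all six orders are used.
\end{example}

\begin{table}[tbh]
\centering
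\begin{tabular}{l|cccc}
Num. Voters & 11 & 10 & 20 & 40\\
\hline
1st choice & $w$ & $x$ & $y$ & $z$\\
2nd choice & $x$ & $w$ & $x$ & $y$\\
3rd choice & $y$ & $y$ & $w$ & $x$\\
4th choice & $z$ & $z$ & $z$ & $w$
\end{tabular}
\caption{The district with elimination order $(x,y,z)$ in Example \ref{four}.}
\label{table:four}
\end{table}

\section{Bounds on the Number of Districts}\label{bounds}

By Observation \ref{cone}, districts which share a valid order can be merged. This proves our first proposition, which extends the corresponding remark in \cite{MW25}.

\begin{proposition}\label{upper}
(Upper Bound). A profile with a sweep has one with at most $(m-1)!$ districts. The same holds for fractional sweeps and for tie-free sweeps.
\end{proposition}

The next two propositions give the lower bounds. The second is our main result.

\begin{proposition}\label{flow}
(Exponential Lower Bound). Let $m\ge3$ and
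\[d(m)=(m-3)2^{m-2}+2.\]
There is an $m$-candidate election with complete ballots which has a tie-free sweep, but no fractional sweep with fewer than $d(m)$ districts.
\end{proposition}

\begin{proposition}\label{factorial}
(Factorial Lower Bound). Let $m\ge8$ and
\[K(m)=\frac{(\lceil m/2\rceil+1)!\,(\lfloor m/2\rfloor-2)!}{24}.\]
For every integer $k$ with $1\le k\le K(m)$, there is an $m$-candidate election with complete ballots which has a tie-free sweep into $k$ districts of equal size, but no fractional sweep with fewer than $k$ districts.
\end{proposition}

We make three remarks before turning to the proofs. First, the arguments of the two factorials in $K(m)$ add up to $m-1$, and each binomial coefficient $\binom{m-1}{t}$ is at most $2^{m-2}$. Hence $K(m)\ge (m-1)!/(6\cdot2^m)$. For $3\le m\le7$ the latter quantity is less than $1$, so (\ref{main}) holds for all $m\ge3$. Table \ref{table:bounds} gives some values.

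\begin{table}[tbh]
\centering
\begin{tabular}{l|ccccccc}
$m$ & 3 & 4 & 5 & 6 & 8 & 10 & 14\\
\hline
$d(m)$ & 2 & 6 & 18 & 50 & 322 & 1794 & 45058\\
$K(m)$ & & & & & 10 & 180 & 201600\\
$(m-1)!$ & 2 & 6 & 24 & 120 & 5040 & 362880 & 6227020800
\end{tabular}
\caption{Two lower bounds and the upper bound for $\kappa(m)$.}
\label{table:bounds}
\end{table}

Second, conventions about ties play no role. The sweeps we exhibit have no ties, while the sweeps we rule out may break every tie in favor of $w$.

Third, in a sweep with the fewest districts, $w$ loses the union of any two or more districts, since otherwise those districts could be merged. So Proposition \ref{factorial} also gives $K(m)$ districts, each won by $w$, such that $w$ loses every combination of two or more of them.

\subsection{Two Lemmas}

It is easiest to build examples with many ties. The first lemma removes the ties afterwards. For an order $\sigma$, let $Q_\sigma$ be the election with $m$ ballots ranking $w$ first and, for $1\le j\le m-1$, with $j$ ballots $\sigma_j\succ w$. The order $\sigma$ is strict for $Q_\sigma$, and the size of $Q_\sigma$ does not depend on $\sigma$.

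\begin{lemma}\label{limit}
Let $D_1,\dots,D_\ell$ be elections with valid orders $\sigma^1,\dots,\sigma^\ell$. For a positive integer $M$, put
\[P=\sum_{i=1}^\ell D_i\qquad\text{and}\qquad P_M=\sum_{i=1}^\ell\,(MD_i+Q_{\sigma^i}).\]
The second sum is a tie-free sweep of $P_M$ for $w$. If $y$ is any candidate and $P$ has no fractional sweep for $y$ with fewer than $k$ districts, then the same is true of $P_M$ for all large $M$.
\end{lemma}

\begin{proof}
The first claim follows from Observation \ref{cone}. Suppose that, for infinitely many $M$, the election $P_M$ has a fractional sweep for $y$ with fewer than $k$ districts. Divide all weights by $M$; the resulting districts are bounded. Pass to a subsequence along which the number of districts and their elimination orders are constant and each district converges. The limits sum to $P$, and the orders remain valid by Observation \ref{cone}. Discarding any zero limits leaves a fractional sweep of $P$ for $y$ with fewer than $k$ districts, a contradiction.
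\end{proof}

The second lemma describes profiles in which $w$ has no votes to spare. Color $t$ of the rivals \emph{red}. The \emph{class} of a complete ballot is the number of consecutive red candidates at its top, and its \emph{depth} is the number of red candidates it ranks above $w$. We call a profile of complete ballots \emph{balanced} if, for $1\le j\le t$, the total weight of the ballots of class $j$ equals the total weight of the ballots of depth less than $j$. Sums of balanced profiles are balanced.

Given a valid order, \emph{red round $j$} is the round in which the $j$th red candidate is eliminated. By the ballots of a district we mean those with positive weight in it.

\begin{lemma}\label{rigid}
Take a fractional sweep of a balanced profile, and choose a valid order in each district. The following hold in every district, for $1\le j\le t$.
\begin{enumerate}
\item[(a)] No ballot ever counts for a red candidate other than its first choice.
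\item[(b)] In red round $j$, the ballots counting for $w$ are exactly those of depth less than $j$.
\item[(c)] In red round $j$, the ballots counting for the eliminated candidate are exactly those of class $j$. Their total weight is positive and equals the total of $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_j$ be the weight of class $j$ in the whole profile. Let $E_j$ and $W_j$ be the totals of the eliminated candidate and of $w$ in red round $j$, summed over all districts. Only $j-1$ red candidates have been removed before that round, so a ballot counting for $w$ has depth less than $j$. Validity and balance now give
\begin{equation}\label{EWX}
E_j\le W_j\le X_j.
\end{equation}
On the other hand, a ballot which counts for a red candidate does so until that candidate is eliminated. Thus its contribution to $\sum_jE_j$ is its weight times the number of red candidates for which it ever counts. Each ballot of positive class counts for its red first choice, so
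\begin{equation}\label{EX}
\sum_jE_j\ge\sum_jX_j.
\end{equation}
Hence equality holds in (\ref{EWX}) and (\ref{EX}). Equality in (\ref{EX}) gives (a), and $W_j=X_j$ gives (b). Since $E_j=W_j$, the eliminated candidate is tied with $w$ in red round $j$ of every district. The tied total is positive because each district contains ballots ranking $w$ first.

Finally, consider a ballot of class $j\ge1$ whose first choice is eliminated in red round $l$ of its district. By (a), the next $j-1$ candidates on the ballot were eliminated earlier, so $l\ge j$. This ballot contributes to $X_j$ and to $E_l$, and by (a) such ballots account for all of $E_1,\dots,E_t$. Since $\sum_l lE_l=\sum_j jX_j$, we must have $l=j$ for each of them. This proves (c).
\end{proof}

\subsection{The Exponential Lower Bound}

We begin from the familiar profile in which a candidate wins by doubling its total in every round.

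\begin{proof}[Proof of Proposition \ref{flow}]
Let $n=m-1$ and color all the rivals red. For an order $\sigma$, let $D_\sigma$ consist of one ballot ranking $w$ first and, for $1\le j\le n$, of $2^{j-1}$ copies of the ballot
\[\sigma_j\succ\sigma_1\succ\dots\succ\sigma_{j-1}\succ w.\]
This ballot has class $j$ and depth $j$, so $D_\sigma$ is balanced. The order $\sigma$ is valid for $D_\sigma$: in round $j$ both $\sigma_j$ and $w$ have $2^{j-1}$ votes, and the other remaining candidates have more.

Consider the network whose nodes are the sets of rivals, with an arc from $S\setminus\{x\}$ to $S$ whenever $x\in S$. An order $\sigma$ determines a path from the empty set to the full set, passing through the sets $\{\sigma_1,\dots,\sigma_j\}$. Let $\chi_\sigma$ be the indicator vector of the arcs on this path. To a ballot with first choice $x\ne w$, which ranks exactly the set $S$ above $w$, we associate the arc from $S\setminus\{x\}$ to $S$.

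Let $P=\sum_\sigma\lambda_\sigma D_\sigma$, where the $\lambda_\sigma$ are positive integers, and take a fractional sweep of $P$ with $k$ districts. Suppose that district $i$ has valid order $\tau^i$, and that its ballots ranking $w$ first have weight $\mu_i$. By parts (a) and (c) of Lemma \ref{rigid}, every ballot of class $j$ in this district is associated with the $j$th arc of the path of $\tau^i$. By (b), (c) and induction on $j$, these ballots have total weight $2^{j-1}\mu_i$. Comparing the weights associated with each arc, we obtain
\begin{equation}\label{floweq}
\sum_{i=1}^k\mu_i\chi_{\tau^i}=\sum_\sigma\lambda_\sigma\chi_\sigma.
\end{equation}

In an acyclic network with $a$ arcs and $v$ nodes, all lying on paths from the source to the sink, the convex hull of the indicator vectors of these paths has dimension $a-v+1$ \cite[Theorem 2.3 and Proposition 5.1]{DS22}. These vectors lie in a hyperplane which misses the origin, since each path has exactly one arc leaving the source. Therefore the $\chi_\sigma$ span a vector space of dimension
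\[n2^{n-1}-2^n+2=d(m).\]
For each set of fewer than $d(m)$ of the $\chi_\sigma$, the vectors $\lambda$ which put the right side of (\ref{floweq}) in the span of that set form a proper subspace of $\mathbb R^{n!}$. Finitely many proper subspaces cannot contain all positive integer vectors, so we may choose $\lambda$ outside all of them. Then (\ref{floweq}) forces $k\ge d(m)$, and Lemma \ref{limit} completes the proof.
\end{proof}

\subsection{The Factorial Lower Bound}

A ballot in the previous construction pins down only one arc of an elimination order. We now include a ballot which pins down almost the whole order. About half of the rivals will be blue, and each blue candidate will have to stay in the count for a time in order to keep certain ballots away from a red candidate. A single \emph{chain ballot} will supply the last vote that each blue candidate needs, and it can reach all of them in time only if the candidates are eliminated in the intended order.

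\begin{proof}[Proof of Proposition \ref{factorial}]
Put $t=\lceil m/2\rceil+1$ and $u=\lfloor m/2\rfloor+1$. Then $u\ge5$ and $t\in\{u,u+1\}$. Color $t$ rivals red and the other $u-3$ rivals blue. Call an order \emph{alternating} if it has the form
\[(r_1,r_2,r_3,r_4,b_4,r_5,b_5,\dots,r_u,b_u),\]
followed by $r_{u+1}$ when $t=u+1$, where the $r_j$ are red, the $b_i$ are blue, and $r_1,r_2,r_3,r_4$ are in alphabetical order. There are $t!\,(u-3)!/24=K(m)$ alternating orders. The labels $r_j$ and $b_i$ depend on the order under consideration.

\medskip
\emph{Step 1: The districts.} Define $g(4)=1$, $g(5)=2$, and $g(i)=i-2$ for $6\le i\le u$. The function $g$ is injective and satisfies $g(i)<i$. The indices $j\le t$ which are not values of $g$ are $j=3$ and those with $j\ge u-1$. Define
\begin{gather*}
x_1=x_2=x_3=1,\qquad x_j=2^{j-4}+1\quad(4\le j\le u-1),\\
x_u=3x_{u-1}-1,\qquad x_{u+1}=3x_u.
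\end{gather*}
This sequence is strictly increasing from $x_3$ onward, and
\begin{equation}\label{growth}
x_i\ge 2x_{g(i)}+1\qquad(5\le i\le u).
\end{equation}
Indeed, $x_5\ge3$, and for $6\le i\le u$ we have $x_i\ge2^{i-4}+1\ge2^{i-5}+3=2x_{i-2}+1$.

For an alternating order $\sigma$, let $D_\sigma$ be the election in Table \ref{table:main}. The number of blue ballots is zero for $i=4$, and is positive for $i\ge5$ by (\ref{growth}).

\begin{table}[tbh]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|c|l}
Type & Range & Num. Voters & Ballot (best to worst)\\
\hline
$w$ first & & $1$ & $w$\\
Direct & $j=3$, or $u-1\le j\le t$ & $x_j$ & $r_j\;r_1\cdots r_{j-1}\;w$\\
Delayed & $j=g(i)$, $4\le i\le u$ & $x_j$ & $r_j\;r_1\cdots r_{j-1}\;b_i\;r_{j+1}\cdots r_i\;w$\\
Blue & $4\le i\le u$ & $x_i-x_{g(i)}-1$ & $b_i\;r_1\cdots r_i\;w$\\
Chain & & $1$ & $b_4\;r_1r_2r_3r_4\;b_5\,r_5\cdots b_u\,r_u\;w$
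\end{tabular}
\caption{The district $D_\sigma$ for an alternating order $\sigma$.}
\label{table:main}
\end{table}

The ballots of class $j\ge1$ have weight $x_j$. The weights at depths $0,1,2,3$ are $1,0,0,1$. For $4\le i\le u$, the delayed and blue ballots of depth $i$ together have weight $x_i-1$. Adding the direct ballots and the chain, the weight at depth $i$ is $x_i-1$ for $4\le i\le u-2$, it is $2x_{u-1}-1$ for $i=u-1$, and it is $2x_u$ for $i=u$. By induction, the ballots of depth less than $j$ have weight $x_j$ for each $j\le t$. Thus $D_\sigma$ is balanced.

\medskip
\emph{Step 2: The order $\sigma$ is valid for $D_\sigma$.} Remove the rivals in the order $\sigma$. A direct ballot moves from $r_j$ to $w$. A delayed ballot moves from $r_{g(i)}$ to $b_i$ and then to $w$, and a blue ballot moves from $b_i$ to $w$. The chain moves through $b_4,b_5,\dots,b_u$ and then to $w$. Hence $r_j$ has $x_j$ votes as long as it remains, and $b_i$ has $x_i$ votes in the two rounds in which $r_i$ and $b_i$ are removed.

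Consider the round in which $r_j$ or $b_j$ is removed, with $x_j$ votes. Candidate $w$ holds all ballots of depth less than $j$, and so has at least $x_j$ votes. Every remaining red candidate has at least $x_j$ votes, and so does $b_j$ if it exists. It remains to check the candidates $b_i$ with $i>j$.

If $j>g(i)$, then $b_i$ already holds its delayed ballots, so it has at least $x_i-1\ge x_j$ votes. If $j\le g(i)$, then $b_i$ has at least $x_{g(i)}\ge x_j$ first-place votes. These come from the chain when $i=4$, and from the blue ballots when $i\ge5$, by (\ref{growth}). Thus $\sigma$ is valid.

\medskip
\emph{Step 3: The colors must alternate.} Choose a set $\Sigma$ of $k$ alternating orders and let $P=\sum_{\sigma\in\Sigma}D_\sigma$. Take any fractional sweep of $P$ and choose a valid order in each district. Since $P$ is balanced, Lemma \ref{rigid} applies.

Fix a district and an index $4\le i\le u$. By (c), the district contains a ballot of class $g(i)$. Every such ballot in $P$ is delayed, so it has depth $i$ and ranks exactly one blue candidate above $w$. Call this candidate $c_i$.

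In red round $i$ the ballot does not count for $w$, by (b). It does not count for a red candidate either, by (a), because its first choice was eliminated in red round $g(i)<i$. So it counts for $c_i$, who is therefore eliminated after red round $i$. If $i<t$, then by (b) the ballot counts for $w$ in red round $i+1$, so $c_i$ is eliminated before that round.

It follows that $c_4,\dots,c_u$ are distinct. They are therefore all of the blue candidates, and $c_i$ is the only blue candidate eliminated between red rounds $i$ and $i+1$, or after red round $t$ if $i=t$.

\medskip
\emph{Step 4: Each chain must support every blue candidate.} Let $F$ be the total of $c_i$ in red round $i$, summed over $4\le i\le u$ and over all districts. In red round $i$, candidate $c_i$ has at least as many votes as the red candidate being eliminated. By (c), these red totals sum over the districts to $kx_i$. Hence
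\[F\ge k\sum_{i=4}^u x_i.\]
A ballot never counts for a candidate whom it ranks below $w$, and within a district each blue candidate is considered in just one of the rounds defining $F$. So a ballot contributes to $F$ at most its weight times the number of blue candidates it ranks above $w$. This number is $1$ for delayed and blue ballots, $u-3$ for chains, and $0$ otherwise. Therefore
\[F\le k\sum_{i=4}^u(x_i-1)+k(u-3)=k\sum_{i=4}^u x_i.\]
The two bounds agree, so every ballot makes its largest possible contribution. In particular, any chain in a district counts for $c_i$ in red round $i$ for every $4\le i\le u$.

\medskip
\emph{Step 5: A district contains the chain of at most one order.} Suppose that a district contains the chain of $\sigma\in\Sigma$, and use the labels of $\sigma$. The chain counts for $c_4,\dots,c_u$ in turn, and a ballot only moves down its list. Hence $c_i=b_i$ for all $i$.

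By (a), the chain never counts for a red candidate. So when $b_i$ is eliminated, the red candidates listed directly after it on the chain have already been eliminated. By Step 3, exactly $i$ red candidates have been eliminated at that point. Taking $i=4$ shows that $r_1,\dots,r_4$ are the first four red candidates to be eliminated. Taking $i=5,\dots,u$ in turn shows that $r_i$ is the $i$th. If $t=u+1$, the remaining red candidate is the last.

Thus the order of the district agrees with $\sigma$ up to a rearrangement of the first four entries. Since those entries of $\sigma$ are alphabetical, the order of the district determines $\sigma$.

Each of the $k$ chains has positive weight in some district, so there are at least $k$ districts. Finally, apply Lemma \ref{limit} to the elections $D_\sigma$ with $\sigma\in\Sigma$. The districts $MD_\sigma+Q_\sigma$ all have the same size.
\end{proof}

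\begin{example}
For $m=8$ we have $t=u=5$ and $(x_1,\dots,x_5)=(1,1,1,2,5)$, so $D_\sigma$ has $15$ voters. Table \ref{table:eight} shows its count. The chain gives $b_4$ one of its two votes in the round in which $r_4$ is eliminated, and gives $b_5$ one of its five votes in the round in which $r_5$ is eliminated. Both votes are needed.
\end{example}

\begin{table}[tbh]
\centering
\begin{tabular}{c|cccccccc|c}
Round & $w$ & $r_1$ & $r_2$ & $r_3$ & $r_4$ & $b_4$ & $r_5$ & $b_5$ & Eliminated\\
\hline
1 & 1 & 1 & 1 & 1 & 2 & 1 & 5 & 3 & $r_1$\\
2 & 1 & & 1 & 1 & 2 & 2 & 5 & 3 & $r_2$\\
3 & 1 & & & 1 & 2 & 2 & 5 & 4 & $r_3$\\
4 & 2 & & & & 2 & 2 & 5 & 4 & $r_4$\\
5 & 4 & & & & & 2 & 5 & 4 & $b_4$\\
6 & 5 & & & & & & 5 & 5 & $r_5$\\
7 & 10 & & & & & & & 5 & $b_5$
\end{tabular}
\caption{The count of $D_\sigma$ with eight candidates, before the ties are removed by Lemma \ref{limit}.}
\label{table:eight}
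\end{table}

\section{Consequences of the Lower Bounds}\label{consequences}

So far we have considered one losing candidate. In \cite{MW25} an election is said to demonstrate the paradox if any losing candidate has a sweep with two districts. At the cost of one more candidate, our lower bounds apply to all the losing candidates at once.

\begin{proposition}\label{everyone}
Let $k=d(m-1)$ with $m\ge4$, or $k=K(m-1)$ with $m\ge9$. There is an $m$-candidate election with complete ballots, won by a candidate $z$ however ties are broken, in which $w$ is the only losing candidate with a sweep. This candidate has a tie-free sweep and has sweep number at least $k$. The first-place share of $z$ can be made arbitrarily close to $1/2$.
\end{proposition}

\begin{proof}
Take the $(m-1)$-candidate election $P$ from Proposition \ref{flow} or \ref{factorial}, together with a sweep $P=\sum_iD_i$. Insert a new candidate $z$ directly below $w$ on every ballot. Then double the size of each district by adding complete ballots which rank $z$ first. A valid order for $D_i$, followed by $z$, is valid for the enlarged district. Let $P^+$ be the sum of the enlarged districts.

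Consider a fractional sweep of $P^+$ for a candidate $y\ne z$. In each district $z$ has at most half of the first-place votes. Since $z$ has half overall, $z$ has exactly half in each district, and so cannot be eliminated before the final round. To survive that round, $y$ must be ranked above $z$ on every ballot which does not rank $z$ first. Some ballots begin $w\succ z$, so $y=w$.

Now delete the added ballots and the candidate $z$. Each district remains nonzero, and the other candidates' totals before the final round are unchanged. We obtain a fractional sweep of $P$, so there were at least $k$ districts.

Apply Lemma \ref{limit} to the enlarged districts. For $y\ne w,z$, Proposition \ref{upper} lets us restrict attention to sweeps with at most $(m-1)!$ districts. Thus for large $M$ no such $y$ has a sweep of $P^+_M$, and $w$ has sweep number at least $k\ge2$. The only possible winner is therefore $z$, whose first-place share tends to $1/2$ as $M$ grows.
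\end{proof}

With $m=5$ and $k=d(4)=6$, this is the election mentioned in the Introduction. The share $1/2$ cannot be exceeded, because a candidate with a majority of first-place votes has a majority in some district of every partition.

We next return to Carath\'eodory's theorem. The \emph{tally} of an election is the vector which records, for each set $S$ of candidates and each $x\in S$, the total of $x$ when only the candidates in $S$ remain. It has $m2^{m-1}$ coordinates. It determines the IRV count, the count after any withdrawals of candidates, and every head-to-head result. It does not determine the sweep number, even approximately.

\begin{proposition}\label{tally}
For $m\ge8$ there are two $m$-candidate elections with complete ballots and the same tally, such that $w$ has sweep number $K(m)$ in the first and at most $m2^{m-1}$ in the second.
\end{proposition}

\begin{proof}
Let $P=\sum_iP_i$ be the election and sweep from Proposition \ref{factorial} with $k=K(m)$, and write $T$ for the tally map. By Carath\'eodory's theorem for cones, $T(P)=\sum_{i\in I}\alpha_iT(P_i)$, where the $\alpha_i$ are positive and the vectors $T(P_i)$, $i\in I$, are linearly independent. Hence $|I|\le m2^{m-1}$ and the $\alpha_i$ are rational. Let $q$ be a common denominator.

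The elections $qP$ and $\sum_{i\in I}q\alpha_iP_i$ have the same tally. The second has a sweep with $|I|$ districts. The first has sweep number $K(m)$, because dividing any of its sweeps by $q$ gives a fractional sweep of $P$.
\end{proof}

Thus the dimension argument produces a small sweep of some election with the right tally, but not of the given election. Already for $m=14$ we have $K(m)>m2^{m-1}$.

Finally, the upper bound in Proposition \ref{upper} depends on allowing districts of different sizes. If the sizes must be equal, there is no bound at all, even for three candidates.

\begin{proposition}\label{equal}
For every $k\ge2$ there is a three-candidate election with complete ballots which has a tie-free sweep into $k$ districts of equal size, but no sweep into fewer districts of equal size.
\end{proposition}

\begin{proof}
Let $\sigma$ and $\tau$ be the two orders, and let $P=D_\sigma+(k-1)D_\tau$ in the notation of the proof of Proposition \ref{flow}. Form $P_M$ as in Lemma \ref{limit} from one copy of $D_\sigma$ and $k-1$ copies of $D_\tau$. It has a tie-free sweep into $k$ districts of equal size.

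Suppose that for infinitely many $M$ it has a sweep into fewer districts of equal size. The limit argument of Lemma \ref{limit} gives a fractional sweep of $P$ into $k'<k$ districts, each of weight $4k/k'$. As in the proof of Proposition \ref{flow}, district $i$ has weight $4\mu_i$, so $\mu_i=k/k'>1$ for every $i$. But $\chi_\sigma$ and $\chi_\tau$ have disjoint supports, so (\ref{floweq}) says that the $\mu_i$ of the districts with order $\sigma$ sum to $1$. This is a contradiction.
\end{proof}

\section{Discussion}\label{discussion}

\subsection{Comparison with the Three-Candidate Case}

With three candidates, IRV coincides with plurality with a runoff. Under the latter method, districts in which $w$ defeats the same opponent in the runoff can be merged, so $m-1$ districts always suffice. The two methods therefore share the bound of two districts in the setting of \cite{MW25}, but the worst case grows at most linearly for one and factorially for the other.

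For three candidates, the inequalities of \cite{MW25} involve only the tally. Proposition \ref{tally} shows that for large $m$ no conditions on the tally can decide, for every given $k$, whether a candidate has a sweep with at most $k$ districts. Proposition \ref{everyone} shows that with five or more candidates, a search over all partitions into two or three districts can miss the paradox entirely.

\subsection{Limitations}

Our lower bounds describe the worst case and say nothing about how often many districts are needed. The elections we construct are delicately balanced, and those in Proposition \ref{factorial} use ballots which rank nearly every candidate above $w$. Apart from Example \ref{four}, we give no bound on the number of voters in the tie-free elections, since Lemma \ref{limit} uses compactness. As in most of \cite{MW25}, districts are arbitrary sets of ballots with no geographic meaning. The lower bounds do, of course, rule out small geographic sweeps of these elections as well.

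\section{Conclusion}\label{conclusion}

A candidate who can win every district under IRV never needs more than one district for each elimination order. In the worst case the candidate needs exactly that many when there are three or four candidates, and at least a $1/(6\cdot2^m)$ fraction of that many in general.

The main remaining question is whether the exponential gap in (\ref{main}) is real. The factor $2^m$ in our proof comes from fixing in advance which rivals are red and which are blue. We do not know whether $\kappa(m)<(m-1)!$ for any $m$, and the first open case is $18\le\kappa(5)\le24$. It would also be interesting to find the growth of the sweep number when voters may rank only a fixed number of candidates, and to learn whether any real election has a losing candidate whose sweep number exceeds two.

\end{document}
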